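# A Sharp Turnpike Criterion for Running Mean-Variance Objectives

Claude

*Autonomous unpublished manuscript*

### Nonlocal BSDEs in Incomplete Markets with Bounded Sharpe Ratios

**Abstract.** Consider an investor who evaluates the mean and variance of her wealth at all future lags. She weights the lags by a probability law $\nu$ with finite mean $m$, and trading stops at a date $T$. For fixed $T$, Lei, Pun and Tang describe the time-consistent policy by a nonlocal backward stochastic differential equation. We determine exactly for which $\nu$ this wealth-independent policy converges, as $T\to\infty$, in every Brownian market with bounded market price of risk. Let $\iota$ be $m$ times the total upward variation of the renewal density of $\nu$. If $\iota\le 1/2$, the policy converges in all such markets, including incomplete, non-Markovian and convexly constrained ones. If $\iota>1/2$, there is a periodic one-stock market with finitely many regimes in which early positions and expected losses grow exponentially along sequences of terminal dates. We also find the worst growth rate of the expected gain and, for $\iota<1/2$, its optimal upper and lower bounds. Log-convex discount functions have $\iota=0$. A flat evaluation window and a fixed rolling horizon both have $\iota>1/2$.

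## 1 Introduction

The mean-variance (MV) criterion violates Bellman's principle, so a dynamic investor who uses it will want to abandon her earlier plans. Following Strotz [16], one treats her successive selves as players and looks for an equilibrium; see [5] for the general theory. For an MV objective on terminal wealth, Basak and Chabakauri [4] found that the equilibrium is a myopic demand plus a hedge against changes in anticipated gains. They computed those gains under a *hedge-neutral* probability measure. Related results for random coefficients and for log returns appear in [7, 9, 11, 17].

Lei, Pun and Tang [12] introduced running MV objectives with general discounting in incomplete markets. Their hedging demand is governed by a family of backward stochastic differential equations (BSDEs), one for each evaluation date, coupled through an integral over these dates. They proved that this nonlocal BSDE is well posed under a stochastic Lipschitz condition. They also showed that discounting affects the policy only through the hedging demand, and studied this effect numerically.

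For an investor who keeps looking ahead from the current date, the terminal date $T$ is largely a modeling device. The equilibrium is useful to her only if it forgets $T$ when $T$ is remote. We call this the *turnpike property*; see [8] for turnpikes under expected utility. The estimates of [12] deteriorate with $T$ and leave the question open. One might expect sufficiently fast discounting to be enough, but even a discount function with compact support can fail. Each self hedges the gains produced by the selves within her horizon, who in turn hedge the gains of later selves, and this chain can amplify a remote disturbance.

Successive horizons form a renewal process, and its renewal density decides the question. Normalize the discount function to a probability law $\nu$ with finite mean $m$, and set
$$\iota=m\times(\text{total upward variation of the renewal density of }\nu).$$
We work with wealth-independent policies, constant risk aversion (normalized to one), and Brownian markets whose market price of risk is bounded by some $L$. The weight of dates after $T$ is assigned to $T$. In this setting we make three contributions.

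First, if $\iota\le1/2$, the turnpike property holds in every market, at a rate depending only on $\nu$ and $L$ (Theorem 3.3). Second, if $\iota>1/2$, it fails in a periodic one-stock market driven by an ergodic finite-state chain, and we identify the worst exponential growth rate of the expected gain (Theorem 3.6). Third, if $\iota<1/2$, the expected gain over the investor's horizon lies in
$$\Big[-\frac{\iota}{1-2\iota}\,mL^2,\ \ \frac{1-\iota}{1-2\iota}\,mL^2\Big],$$
and both constants are optimal among those independent of $L$ (Theorem 3.7). No regularity of $\nu$ is assumed.

The closest mathematical work concerns the case $\iota=0$. Abi Jaber, Larsson and Pulido [2] use a nonincreasing resolvent of the first kind to keep stochastic Volterra equations nonnegative. Alfonsi [3, Theorem 2.17] shows that this condition characterizes the nonincreasing kernels that preserve nonnegativity; see [1] for non-convolution kernels. For the survival function of $\nu$, their condition is exactly $\iota=0$. Our results determine how far positivity may fail before stability is lost. To our knowledge, the threshold $1/2$ and the sharp bounds are new. The proofs use Kingman's regenerative phenomena [10] and, at the threshold, the overlap idea behind the zero-two law [13].

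Section 2 formulates the game. Section 3 states the results, and Section 4 applies them to particular discount functions. Section 5 concludes. The proofs are in the appendix.

## 2 Game-Theoretic Formulation for Running MV Objectives

Let $B$ be a $d$-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. Write $\mathbb E_s$ and $\mathbb V_s$ for conditional mean and variance. Given $T<\infty$, let $\mathbb H^2$ denote the square-integrable progressively measurable processes on $[0,T]$, extended by zero after $T$.

A *market* consists of a bounded progressively measurable market price of risk $\theta$ on $[0,\infty)$ and closed convex sets $C_t(\omega)\ni0$ in $\mathbb R^d$. The projections $\Pi_t$ onto $C_t$ are assumed progressively measurable. The interest rate is zero. A *policy* is a process $\pi\in\mathbb H^2$ with $\pi_t\in C_t$, and it generates the wealth
$$dW_t=\pi_t\cdot(\theta_t\,dt+dB_t).$$
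The one-stock market of [12] has $d=2$ and
$$C_t=\mathbb R\mathbf e,\qquad \theta_t=\vartheta_t\mathbf e,\qquad \mathbf e=\big(\varrho,\sqrt{1-\varrho^2}\big).\tag{2.1}$$
Here $\vartheta$ is the Sharpe ratio and $\varrho$ is the correlation between the stock and the factor noise $B^1$.

Throughout, $\nu$ is a probability law on $(0,\infty)$ with
$$K(t):=\nu((t,\infty)),\qquad m:=\int_0^\infty K(t)\,dt<\infty .$$
The self at time $s$ has the objective
$$J^T(s;\pi)=\int\Big(\mathbb E_s-\frac\gamma2\mathbb V_s\Big)\big[W_{(s+r)\wedge T}\big]\,\nu(dr).\tag{2.2}$$
If $\nu$ has a density $\eta$, this is the objective of [12] with running weight $\eta(\tau-s)$ and terminal weight $K(T-s)$. A point mass $\nu$ describes a fixed rolling horizon. Rescaling $\pi$ and $C$, we take $\gamma=1$.

**Definition 2.1 (Equilibrium policy).** For policies $\pi$ and $v$, let $\pi^{s,\varepsilon,v}$ equal $v$ on $[s,s+\varepsilon)$ and $\pi$ elsewhere. We call $\pi$ an *equilibrium* if, for every policy $v$ and almost every $s<T$,
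$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\,\mathbb E\Big[\big(J^T(s;\pi^{s,\varepsilon,v})-J^T(s;\pi)\big)^+\Big]=0 .$$

Policies react to the market history and not to wealth. The feedback equilibrium of [12] has this form.

For scalar $g\in\mathbb H^2$, write $g_u=\mathbb Eg_u+\int_0^u z^u_t\cdot dB_t$ with $z$ jointly measurable. For a kernel $k$, define
$$\mathcal G^k[g]_s=\mathbb E_s\int_s^Tk(u-s)g_u\,du,\qquad \mathcal Z^k[g]_s=\int_s^Tk(u-s)z^u_s\,du .$$

**Proposition 2.2.** *In every market and for every $T$, there is exactly one equilibrium $\pi^T$. It is the unique solution in $\mathbb H^2$ of*
$$\pi=\Pi\big(\theta-\mathcal Z^K[\theta\cdot\pi]\big).\tag{2.3}$$

Put $g^T=\theta\cdot\pi^T$, $Y^\tau_s=\mathbb E_s\int_s^\tau g^T_u\,du$ and $Z^\tau_s=\int_s^\tau z^u_s\,du$. Then (2.3) becomes
$$dY^\tau_s=-\theta_s\cdot\Pi_s\Big(\theta_s-\int Z_s^{(s+r)\wedge T}\nu(dr)\Big)ds+Z^\tau_s\cdot dB_s,\qquad Y^\tau_\tau=0 .$$
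In the market (2.1), this is the nonlocal BSDE of [12]. Proposition 2.2 adapts their result to general $\nu$ and to constraints. Besides the policy, we study the *expected gain*
$$G^T_s:=\int\mathbb E_s\big[W_{(s+r)\wedge T}-W_s\big]\nu(dr)=\mathcal G^K[g^T]_s .$$

## 3 MV Analysis: Equilibrium Policy over Long Horizons

### 3.1 The Renewal Index

Let $U=\sum_{n\ge1}\nu^{*n}$ be the renewal measure. A hat denotes the Laplace transform, so $\hat K(0)=m$.

**Definition 3.1 (Renewal index).** For $\lambda\ge0$, set
$$\iota(\lambda)=\hat K(\lambda)\,\sup\Big\{-\int\big(e^{-\lambda t}\varphi(t)\big)'\,U(dt):\ \varphi\in C_c^\infty(0,\infty),\ 0\le\varphi\le1\Big\}.$$
The *renewal index* is $\iota:=\iota(0)\in[0,\infty]$. The *critical rate* is $\lambda^*:=\inf\{\lambda\ge0:\iota(\lambda)\le1/2\}$, with $\inf\emptyset=\infty$.

Suppose that $U$ has a density $h$ of locally bounded variation on $(0,\infty)$, with Jordan decomposition $dh=\Lambda^+-\Lambda^-$. Then
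$$\iota(\lambda)=\hat K(\lambda)\int e^{-\lambda t}\Lambda^+(dt),\qquad \iota=m\,\Lambda^+((0,\infty)).$$
Otherwise $\iota(\lambda)\equiv\infty$, because a distribution that is bounded above on the $[0,1]$-valued test functions is a measure. In both cases $\iota(\lambda)$ is nonincreasing and tends to $\iota$ as $\lambda\downarrow0$. Hence $\lambda^*>0$ if and only if $\iota>1/2$.

### 3.2 Stability of Nonlocal BSDEs

Assume $\iota\le1/2$. Since $h\ge0$ and $\Lambda^+$ is finite, $h$ has a limit at infinity. The elementary renewal theorem identifies it as $1/m$. Thus
$$h(t)=1/m+\Lambda^-((t,\infty))-\Lambda^+((t,\infty))\quad\text{a.e.},$$
and local integrability of $h$ gives $\int(1\wedge r)\Lambda^-(dr)<\infty$. From $1/\hat K=\lambda(1+\hat U)$ we obtain
$$\frac1{\hat K(\lambda)}=\Big[\lambda+\frac{1-\iota}m+\int(1-e^{-\lambda r})\Lambda^-(dr)\Big]+\int e^{-\lambda r}\Lambda^+(dr).\tag{3.1}$$

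We use the following theorem of Kingman [10, Chapters 2–3]. If $\Lambda$ is a positive measure on $(0,\infty]$ with $\int(1\wedge r)\Lambda(dr)<\infty$, then $[\lambda+\int(1-e^{-\lambda r})\Lambda(dr)]^{-1}$ is the Laplace transform of a continuous function $p:[0,\infty)\to(0,1]$ with $p(0)=1$. Moreover, there is a $\{0,1\}$-valued process $\chi$ with
$$\mathbb E^\chi[\chi_{t_1}\cdots\chi_{t_n}]=p(t_1)p(t_2-t_1)\cdots p(t_n-t_{n-1}),\qquad 0<t_1<\dots<t_n.\tag{3.2}$$
This process is stochastically continuous. We take a measurable version, independent of $B$.

Apply the theorem to the bracket in (3.1), placing the mass $(1-\iota)/m$ at infinity. For a bounded progressively measurable $b$, define
$$M(s,u)=\mathbb E^\chi\Big[\chi_{u-s}\exp\Big(-\int_s^u\chi_{t-s}b_t\cdot dB_t-\frac12\int_s^u\chi_{t-s}|b_t|^2dt\Big)\Big],$$
$$(\mathcal Sf)_s=\mathbb E_s\int_s^TM(s,u)f_u\,du,\qquad(\mathcal Nf)_s=\mathbb E_s\int f_{s+r}\,\Lambda^+(dr).$$
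The density $M$ describes a hedge-neutral change of drift that $\chi$ switches on and off.

**Lemma 3.2.** *Let $\iota\le1/2$ and $|b|\le L$. Let $f,g\in\mathbb H^2$, with $f$ bounded, satisfy*
$$g=f-b\cdot\mathcal Z^K[g],\tag{3.3}$$
*and put $G=\mathcal G^K[g]$.*

1. *We have $G=\sum_{n\ge0}(-\mathcal S\mathcal N)^n\mathcal Sf$.*
2. *If $\iota<1/2$ and $0\le f\le1$, then $-\frac{m\iota}{1-2\iota}\le G_s\le\frac{m(1-\iota)}{1-2\iota}$.*
3. *There is a nonnegative $\Gamma_L\in L^1(0,\infty)$, depending only on $\nu$ and $L$, such that*
$$\|G_s\|_\infty\le\int_s^T\Gamma_L(u-s)\|f_u\|_\infty\,du .$$

In the market (2.1), the equilibrium gain rate solves (3.3) with $f=|\theta|^2$ and $b=\theta$. Part 1 is then an explicit formula for $G^T$. Part 3 is uniform in $T$ and yields the turnpike property.

**Theorem 3.3 (Turnpike).** *Let $\iota\le1/2$ and $L<\infty$. There are a constant $c$ and a function $\varpi$ vanishing at infinity, both depending only on $\nu$ and $L$, with the following property. In every market with $|\theta|\le L$, we have $|G^T_s|\le c$ for all $s\le T$, and there are processes $\pi^\infty$ and $G^\infty$ such that*
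$$\|G^T_s-G^\infty_s\|_\infty+\mathbb E\int_s^{s+1}|\pi^T_t-\pi^\infty_t|^2dt\le\varpi(T-s),\qquad T\ge s+1 .$$

### 3.3 MV Problems in Announcement Markets

The converse already holds in a small class of markets. The Sharpe ratio is high during short scheduled windows, a pattern documented for macroeconomic announcements in [15]. The news in each window updates a regime.

**Definition 3.4 (Announcement market).** Fix $\varrho\in(0,1]$, $0<\varepsilon<\delta$, $a>0$ and $L\ge\varrho^{-1}\sqrt{a/\varepsilon}$. Take a finite set $S$, a subset $S_1$, a point $x_0\in S$ and maps $\Phi_0,\Phi_1:S\to S$. Let $X_0=x_0$ and, for $l\ge1$,
$$I_l=\mathbf 1\big\{B^1_{l\delta}-B^1_{l\delta-\varepsilon}<-\tfrac12\sqrt{a\varepsilon}\big\},\qquad X_l=\Phi_{I_l}(X_{l-1}).$$
The *announcement market* is the market (2.1) with
$$\vartheta_t=\begin{cases}\varrho^{-1}\sqrt{a/\varepsilon},&t\in[l\delta-\varepsilon,l\delta),\ l\ge1,\\ L\,\mathbf 1_{S_1}(X_l),&t\in[l\delta,(l+1)\delta-\varepsilon),\ l\ge0.\end{cases}$$

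Negative correlations are obtained by reflecting $B^1$. These markets detect the renewal index through the numbers $F_l=F_l(\delta)$ defined by
$$\sum_{l\ge0}K(l\delta)w^l=\frac1{1-F(w)},\qquad F(w)=\sum_{l\ge1}F_lw^l .\tag{3.4}$$
Nonnegativity of such coefficients is the condition studied in [3, 10]. Here their absolute values matter.

**Lemma 3.5.** *We have $|F_l|\le1$ and, for every $\lambda>0$,*
$$\limsup_{\delta\downarrow0}\frac1\delta\Big(1-\sum_{l\ge1}|F_l|e^{-\lambda l\delta}\Big)\le\frac{1-2\iota(\lambda)}{\hat K(\lambda)} .$$

We will choose regimes that record the signs of the $F_l$, so that contributions of opposite sign reinforce each other.

**Theorem 3.6 (Instability).** *Let $\iota>1/2$, $0<\lambda<\lambda^*$ and $\varrho\in(0,1]$. There are an announcement market with correlation $\varrho$ and an irreducible aperiodic regime chain, and a time $t_0$, such that*
$$\liminf_{T\to\infty}e^{-\lambda T}G^T_0=-\infty,\qquad\limsup_{T\to\infty}e^{-\lambda T}\,\mathbb E\int_0^{t_0}|\pi^T_t|\,dt=\infty .$$
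*Conversely, if $\lambda>\lambda^*$, then $\sup_Te^{-\lambda T}|G_0^T|<\infty$ in every market.*

Together, Theorems 3.3 and 3.6 show that **the turnpike property holds in every market with bounded $\theta$ if and only if $\iota\le1/2$.**

### 3.4 Optimal Bounds on the Equilibrium Gain

**Theorem 3.7.** *If $\iota<1/2$, then in every market with $|\theta|\le L$ and for all $s\le T$,*
$$-\frac{\iota}{1-2\iota}\le\frac{G^T_s}{mL^2}\le\frac{1-\iota}{1-2\iota}.\tag{3.5}$$
*For each $\varrho\in(0,1]$, these bounds are the infimum and supremum of $G^T_0/(mL^2)$ over all $T$ and all announcement markets with correlation $\varrho$, where $L$ is allowed to vary. If $\iota\ge1/2$, this infimum is $-\infty$ and this supremum is $+\infty$.*

In particular, the equilibrium has a nonnegative expected gain in all markets and for all $T$ exactly when $\iota=0$. This means that the renewal function $t\mapsto U((0,t])$ is concave.

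## 4 Examples

**Decreasing impatience.** A log-convex discount function $\eta$ expresses decreasing impatience [14]. Then $K$ is log-convex, so the renewal function is concave by Brown's theorem [6], and $\iota=0$. This covers mixtures of exponentials with finite mean and $\eta(t)\propto(1+t)^{-\alpha}$ with $\alpha>2$. Log-convexity of $K$ is not necessary for $\iota=0$; see [18].

**An explicit transition.** Let $\eta(t)=(1-c+ct)e^{-t}$ with $c\in[0,1]$. Then
$$\frac1{\hat K(\lambda)}=\lambda+1-c+\frac{c^2}{\lambda+1+c},\qquad h'(t)=c^2e^{-(1+c)t},\qquad\iota(\lambda)=\frac{c^2}{(1+\lambda)^2}.$$
Expected losses are possible for every $c>0$. The turnpike property holds in all markets exactly when $c\le1/\sqrt2$, and $\lambda^*=(\sqrt2c-1)^+$.

**Quasi-hyperbolic discounting.** Let $\eta(t)\propto e^{-t}(\mathbf 1_{t<t_1}+\beta\mathbf 1_{t\ge t_1})$ with $t_1>0$ and $0<\beta<1$. On $(0,t_1)$ we have $\eta(t)=ce^{-t}$ with $c>1$, so $h(t)=ce^{(c-1)t}$ there. Hence $\iota>0$, and the investor loses money on average in some market.

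**A flat window.** If $\eta=\mathbf 1_{[0,1]}$, then $m=1/2$ and $h(t)=e^t$ on $(0,1)$. Thus $\iota\ge(e-1)/2>1/2$, although $\eta$ is nonincreasing and has compact support.

**A fixed rolling horizon.** If $\nu$ is the point mass at $1$, then $\iota=\lambda^*=\infty$. Here instability also occurs in a time-homogeneous diffusion model. Take $C_t=\mathbb R^2$ and $\theta_t=(\vartheta_0,\sqrt{1+\cos B^1_t})$. Substitution in (2.3) gives
$$\pi^{T,1}_t=\vartheta_0-\operatorname{Re}\big[i\,y(T-t)e^{iB^1_t}\big],\qquad y=k*(1-i\vartheta_0y),\qquad k(t)=e^{-t/2}K(t).$$
Therefore $\hat y=\hat k/[\lambda(1+i\vartheta_0\hat k)]$.

The real part of $\hat K(1+i\omega)$ has the sign of $e-\cos\omega+\omega\sin\omega$. It vanishes at some $\omega\in(\pi,3\pi/2)$, where $\hat K\neq0$. Replacing $\omega$ by $-\omega$ if necessary, choose $\vartheta_0>0$ with $\hat K(1+i\omega)=i/\vartheta_0$. Then $\hat y$ has a pole at $\frac12+i\omega$, so $\mathbb E\int_1^2|\pi^T_t|^2dt$ is unbounded in $T$.

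## 5 Concluding Remarks

The renewal index sorts discount laws with finite mean into three classes. If $\iota=0$, the equilibrium is stable and its expected gain is nonnegative. If $0<\iota\le1/2$, it is stable but may lose money on average. If $\iota>1/2$, it may depend explosively on a remote terminal date.

Our destabilizing markets have Sharpe ratios that are large relative to the investor's horizon. Stretching time by a factor $c$ leaves $\iota$ unchanged and divides Sharpe ratios by $\sqrt c$. Hence any positive bound on the Sharpe ratio permits instability once an unstable law is stretched far enough. We have not determined the smallest destabilizing bound for a given $\nu$, or the criterion within time-homogeneous diffusion models. Unbounded Sharpe ratios, as in the CKLS models of [12], and terminal weights other than that in (2.2) are also outside our results.

## References

1. Abi Jaber, E., Alfonsi, A., Szulda, G.: Weak solutions of stochastic Volterra equations in convex domains with general kernels. arXiv:2506.04911
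2. Abi Jaber, E., Larsson, M., Pulido, S.: Affine Volterra processes. Ann. Appl. Probab. 29, 3155–3200 (2019)
3. Alfonsi, A.: Nonnegativity preserving convolution kernels. Application to stochastic Volterra equations in closed convex domains and their approximation. arXiv:2302.07758
4. Basak, S., Chabakauri, G.: Dynamic mean-variance asset allocation. Rev. Financ. Stud. 23, 2970–3016 (2010)
5. Björk, T., Khapko, M., Murgoci, A.: On time-inconsistent stochastic control in continuous time. Finance Stoch. 21, 331–360 (2017)
6. Brown, M.: Bounds, inequalities, and monotonicity properties for some specialized renewal processes. Ann. Probab. 8, 227–240 (1980)
7. Dai, M., Jin, H., Kou, S., Xu, Y.: A dynamic mean-variance analysis for log returns. Manag. Sci. 67, 1093–1108 (2021)
8. Guasoni, P., Kardaras, C., Robertson, S., Xing, H.: Abstract, classic, and explicit turnpikes. Finance Stoch. 18, 75–114 (2014)
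9. Hu, Y., Jin, H., Zhou, X.Y.: Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium. SIAM J. Control Optim. 55, 1261–1279 (2017)
10. Kingman, J.F.C.: Regenerative Phenomena. Wiley, London (1972)
11. Lei, Q., Pun, C.S.: A Malliavin calculus approach to backward stochastic Volterra integral equations. arXiv:2412.19236
12. Lei, Q., Pun, C.S., Tang, J.: Dynamic mean-variance asset allocation in general incomplete markets: a nonlocal BSDE-based feedback control approach. arXiv:2412.18498
13. Ornstein, D., Sucheston, L.: An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. Ann. Math. Stat. 41, 1631–1639 (1970)
14. Prelec, D.: Decreasing impatience: a criterion for non-stationary time preference and "hyperbolic" discounting. Scand. J. Econ. 106, 511–532 (2004)
15. Savor, P., Wilson, M.: How much do investors care about macroeconomic risk? Evidence from scheduled economic announcements. J. Financ. Quant. Anal. 48, 343–375 (2013)
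16. Strotz, R.H.: Myopia and inconsistency in dynamic utility maximization. Rev. Econ. Stud. 23, 165–180 (1955)
17. Wang, T.: Mean-variance portfolio selection and variance hedging with random coefficients: closed-loop equilibrium strategy. arXiv:1802.01075
18. Yu, Y.: Concave renewal functions do not imply DFR inter-renewal times. arXiv:1009.2463

## Appendix A: Proofs of Statements

We use two elementary facts. For bounded $k$ and $\beta>0$, the Cauchy–Schwarz inequality gives
$$e^{\beta s}|\mathcal Z^k[g]_s|^2\le\frac{\|k\|_\infty^2}{\beta}\int_s^Te^{\beta u}|z^u_s|^2du,$$
with the supremum norm taken on $[0,T]$. The Itô isometry then yields
$$\mathbb E\int_0^Te^{\beta s}|\mathcal Z^k[g]_s|^2ds\le\frac{\|k\|_\infty^2}\beta\,\mathbb E\int_0^Te^{\beta u}g_u^2\,du.\tag{A.1}$$
Also, $\mathbb E_tg_u$ has the integrand $z^u_s$ at times $s<t$. So for bounded $k$ and integrable $k'$, Fubini's theorem gives
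$$\mathcal G^k\big[\mathcal G^{k'}[g]\big]=\mathcal G^{k*k'}[g],\qquad\mathcal Z^k\big[\mathcal G^{k'}[g]\big]=\mathcal Z^{k*k'}[g].\tag{A.2}$$

### Proof of Proposition 2.2

By (A.1) with $\beta>\|\theta\|_\infty^2$, the right side of (2.3) is a contraction in the weighted norm. It remains to show that (2.3) characterizes equilibria. As in [9], we use Lebesgue differentiation.

Fix policies $\pi,v$. Put $\Delta=v-\pi$, $g=\theta\cdot\pi$, $\zeta=\mathcal Z^K[g]$ and $Z^\tau_t=\int_t^\tau z^u_t\,du$. The deviation adds
$$D_\tau=\int_s^{\tau\wedge(s+\varepsilon)}\Delta_t\cdot(\theta_t\,dt+dB_t)$$
to $W_\tau$. It changes the MV criterion at date $\tau$ by
$$\mathbb E_sD_\tau-\tfrac12\mathbb V_sD_\tau-\operatorname{Cov}_s(D_\tau,W_\tau).\tag{A.3}$$
Moreover, $W_\tau-\mathbb E_sW_\tau=\int_s^\tau(\pi_t+Z^\tau_t)\cdot dB_t$, which is bounded in $L^2$ uniformly in $\tau$.

Almost every $s$ is an $L^2$-Lebesgue point of the Hilbert-space-valued maps sending $t$ to $\Delta_t$, $\pi_t$, $\theta_t\cdot\Delta_t$ and $(z^u_t\mathbf 1_{u>t})_{u\le T}$. Fix such an $s$. Then $\varepsilon^{-1}\int_s^{s+\varepsilon}\theta_t\cdot\Delta_t\,dt$ converges in $L^2$ to an $\mathcal F_s$-measurable limit, so it contributes nothing to the limiting covariance. By the Itô isometry, (A.3) divided by $\varepsilon$ differs from
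$$\Delta_s\cdot(\theta_s-\pi_s-Z^\tau_s)-\tfrac12|\Delta_s|^2$$
by $o(1)$ in $L^1$, uniformly in $\tau\ge s+\varepsilon$. For $\tau<s+\varepsilon$, (A.3) is $O(\varepsilon)$ in $L^1$, and these dates have weight $\nu((0,\varepsilon))\to0$.

Since $\int Z_s^{(s+r)\wedge T}\nu(dr)=\zeta_s$, the difference quotient of $J^T$ converges in $L^1$ to
$$\tfrac12|\pi_s-(\theta_s-\zeta_s)|^2-\tfrac12|v_s-(\theta_s-\zeta_s)|^2 .$$
This is nonpositive under (2.3). For the converse, take $v=\Pi(\theta-\zeta)$ and use uniqueness of the projection. ∎

### Proof of Lemma 3.2

**(Representation)** Identity (3.1) says that $K=p-p*\Lambda^+*K$ a.e. Put $g'=g-\mathcal NG$, and note that $\mathcal NG=\mathcal G^{\Lambda^+*K}[g]$. By (A.2),
$$\mathcal G^p[g']=G,\qquad \mathcal Z^p[g']=\mathcal Z^K[g],\qquad g'+b\cdot\mathcal Z^p[g']=f-\mathcal NG .$$

Expand the exponential defining $M$ in iterated Itô integrals. The $n$th term has conditional second moment at most $(L^2T)^n/n!$, so we may apply (3.2) term by term. This gives
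$$M(s,u)=p(u-s)-\int_s^up(u-t)M(s,t)\,b_t\cdot dB_t,\qquad\mathbb E_sM(s,u)^2\le e^{L^2T}.$$
By the Itô isometry,
$$\mathbb E_s\int_s^TM(s,u)g'_u\,du=\mathcal G^p[g']_s-\mathbb E_s\int_s^TM(s,t)\,b_t\cdot\mathcal Z^p[g']_t\,dt .$$
Consequently, with $\mathcal T:=\mathcal S\mathcal N$,
$$G=\mathcal Sf-\mathcal TG.\tag{A.4}$$

The operator $\mathcal T$ has the form
$$(\mathcal TG)_s=\mathbb E_s\int_s^TA(s,v)G_v\,dv,\qquad A(s,v)=\int_{(0,v-s]}M(s,v-r)\Lambda^+(dr)\ge0 .$$
Hence $\mathbb E|(\mathcal TG)_s|^2\le c_T\int_s^T\mathbb EG_v^2\,dv$. It follows that $(\mathcal T^nG)_s\to0$ in $L^2$, and iterating (A.4) proves part 1.

**(Bounds below the threshold)** We have $\mathbb E_sM(s,u)=p(u-s)$ and $\mathbb E_sA(s,v)=\alpha(v-s)$, where $\alpha:=p*\Lambda^+$. By (3.1),
$$\|p\|_1=\frac m{1-\iota},\qquad\|\alpha\|_1=\frac\iota{1-\iota}\le1 .$$
If $0\le f\le1$, then $0\le\mathcal T^n\mathcal Sf\le\|p\|_1\|\alpha\|_1^n$. Summing separately over even and odd $n$ proves part 2. For every $\iota\le1/2$, the series also shows that $G$ is bounded on $[0,T]$, because $\alpha$ is bounded.

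**(A bound that includes the threshold)** Apply $3I-\mathcal T$ to $(I+\mathcal T)G=\mathcal Sf$ to get
$$3G=(3I-\mathcal T)\mathcal Sf+(\mathcal T^2-2\mathcal T)G.\tag{A.5}$$
The kernel of $\mathcal T^2$ is $A_2(s,v)=\int_s^vA(s,t)A(t,v)\,dt$. Its conditional mean is $\alpha_2(v-s)$, where $\alpha_2=\alpha*\alpha$.

Fix $s<v$ and suppress the arguments. Both $A$ and $A_2$ are positive mixtures, with masses $\alpha$ and $\alpha_2$, of stochastic exponentials of $-\int_s^vc_tb_t\cdot dB_t$ with deterministic $c_t\in\{0,1\}$. The reciprocal of each exponential has conditional mean at most $e^{L^2(v-s)}$. When $\alpha\wedge\alpha_2>0$, the Cauchy–Schwarz and Jensen inequalities therefore give
$$1\le\mathbb E_s[A\wedge A_2]\;\mathbb E_s\big[A^{-1}+A_2^{-1}\big]\le\mathbb E_s[A\wedge A_2]\,\frac{2e^{L^2(v-s)}}{\alpha\wedge\alpha_2}.$$
Since $|A_2-2A|\le A_2+2A-2(A\wedge A_2)$, we obtain $\mathbb E_s|A_2-2A|\le3\kappa(v-s)$, where
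$$\kappa(t):=\tfrac13\big(\alpha_2(t)+2\alpha(t)-e^{-L^2t}(\alpha\wedge\alpha_2)(t)\big).$$

If $\Lambda^+=0$, then $\kappa=0$. Otherwise $\alpha$ and $\alpha_2$ are positive for large $t$, because $p>0$. In either case $\|\kappa\|_1<1$. By (A.5),
$$\|G_s\|_\infty\le\int_s^T\big(p+\tfrac13\alpha*p\big)(u-s)\|f_u\|_\infty du+\int_s^T\kappa(v-s)\|G_v\|_\infty dv .$$
Iteration proves part 3 with $\Gamma_L=\sum_{n\ge0}\kappa^{*n}*(p+\frac13\alpha*p)$. ∎

### Proof of Theorem 3.3

**(Gains)** The map $\zeta\mapsto\theta\cdot\Pi(\theta-\zeta)$ is $L$-Lipschitz. Since $0\in C_t$, its value at zero lies in $[0,L^2]$. Thus $g^T$ solves (3.3) with $|b|\le L$ and $0\le f\le L^2$. Lemma 3.2 gives $|G^T_s|\le c:=L^2\|\Gamma_L\|_1$.

Let $T'>T$, $g=g^{T'}-g^T$, $\zeta=\mathcal Z^K[g]$ and $G=G^{T'}-G^T$. On $[0,T]$ we have $|g|\le L|\zeta|$. On $(T,T']$ we have $g=g^{T'}$ and $\zeta=\mathcal Z^K[g^{T'}]$. So $g$ solves (3.3) on $[0,T']$ with $|b|\le L$ and $|f|\le L^2\mathbf 1_{(T,T']}$. Hence $|G|\le c$ and
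$$\|G_s\|_\infty\le L^2\int_{T-s}^\infty\Gamma_L(t)\,dt,\qquad s\le T.\tag{A.6}$$

**(Policies)** Since $\nu\le U$, the law $\nu$ has a density $\eta$, and $K=1-1*\eta$. By (A.2),
$$dG_t=-\big(g_t-\mathcal G^\eta[g]_t\big)dt+\zeta_t\cdot dB_t .$$
Let $R^2=\sup_s\mathbb E\int_s^{s+1}|\zeta_t|^2dt<\infty$ and $y_s=\sup_{s\le t\le s+1}\|G_t\|_\infty$. Since $|g|\le L^2+L|\zeta|$, the drift has $L^1$ norm at most $2(L^2+LR)$ on each unit interval. Itô's formula for $G^2$ gives
$$\mathbb E\int_s^{s+1}|\zeta_t|^2dt\le y_s^2+4y_s(L^2+LR).$$

Using $y_s\le c$ first bounds $R$ in terms of $\nu$ and $L$. Then (A.6) makes the right side tend to zero as $T-s\to\infty$, uniformly in $T'$ and in the market. Finally, $|\pi^{T'}-\pi^T|\le|\zeta|$ on $[0,T]$. Both families are therefore Cauchy, and letting $T'\to\infty$ completes the proof. ∎

### Proof of Lemma 3.5

Let $H$ have law $\nu$. Let $(h_l)_{l\ge0}$ be the renewal sequence of $\lceil H/\delta\rceil$, so that $h_0=1$ and $0\le h_l\le1$. Since $K(l\delta)=\mathbb P(\lceil H/\delta\rceil>l)$, equation (3.4) gives $1-F(w)=(1-w)\sum_lh_lw^l$. Thus $F_l=h_{l-1}-h_l\in[-1,1]$.

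Let $U_\delta$ give mass $h_l$ to $l\delta$ for $l\ge1$. Rounding increases each increment by at most $\delta$. Hence $U_\delta([0,t])\le U([0,t])$, and $U_\delta\to U$ vaguely by dominated convergence. For $\phi(t)=e^{-\lambda t}\varphi(t)$, with $\varphi$ as in Definition 3.1, and small $\delta$,
$$\frac1\delta\sum_lF_l^-e^{-\lambda l\delta}\ge\frac1\delta\sum_l(h_l-h_{l-1})\phi(l\delta)=-\int\frac{\phi(t+\delta)-\phi(t)}\delta\,U_\delta(dt).$$
The right side tends to $-\int\phi'\,dU$. So the lower limit of the left side is at least $\iota(\lambda)/\hat K(\lambda)$. By (3.4), $\delta^{-1}(1-F(e^{-\lambda\delta}))\to1/\hat K(\lambda)$. Now use $|F_l|=F_l+2F_l^-$. ∎

### Proof of Theorems 3.6 & 3.7

The inequalities (3.5) follow from Lemma 3.2(2) and the linearization in the proof of Theorem 3.3. For the constructions, take $\delta$ such that $K$ is continuous at every $l\delta$. This excludes only countably many values. Write $K_l=K(l\delta)$.

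**(Reduction to a recursion)** Consider an announcement market and $T=n\delta$. Let $\mathsf W$ be the union of the windows $[l\delta-\varepsilon,l\delta)$. Let $\tilde f$ equal $\mathbf 1_{S_1}(X_l)$ on $[l\delta,(l+1)\delta-\varepsilon)$ and zero on $\mathsf W$. By (A.1), there is a unique $\tilde g\in\mathbb H^2$ with
$$\tilde g=\tilde f-\sqrt{a/\varepsilon}\;\mathbf 1_{\mathsf W}\,\big(\mathcal Z^K[\tilde g]\big)^1 .$$
The Picard iterates from zero, and hence $\tilde g$, depend only on increments of $B^1$ inside windows. So $\mathcal Z^K[\tilde g]$ vanishes off $\mathsf W$, and its second component is zero. Substitution in (2.3) shows that
$$g^T=\frac a{\varepsilon\varrho^2}\mathbf 1_{\mathsf W}+L^2\tilde g.\tag{A.7}$$

The iterates also show that, after $l\delta$, the process $\tilde g$ is the solution for terminal date $(n-l)\delta$, initial regime $X_l$ and the restarted Brownian motion. For initial regime $x$ and $y\in[0,1]$, define
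$$V_n(y,x)=\mathbb E\int_0^{n\delta}K\big(u+\varepsilon(1-y)\big)\tilde g_u\,du .$$
By (A.7),
$$\big|G_0^{n\delta}-L^2V_n(1,x_0)\big|\le\frac{am}{\varepsilon\varrho^2}.\tag{A.8}$$

Put $P_iV=V\circ\Phi_i$, $D=P_1-P_0$ and $q=\mathbb P(I_l=1)$. The regime chain has transition operator $P=P_0+qD$. Rescale the $l$th window by
$$t=l\delta-\varepsilon+\varepsilon y,\qquad\tilde B_y=\varepsilon^{-1/2}(B^1_t-B^1_{l\delta-\varepsilon}),\qquad\xi_y=\varepsilon\tilde g_t,$$
and write $I_l=q+\int_0^1\psi_y\,d\tilde B_y$. For $u\ge l\delta$, the variable $\mathbb E_{l\delta}\tilde g_u$ is a function of $X_l$. Any function $V$ of the regime satisfies $V(X_l)=P_0V(X_{l-1})+I_l\,DV(X_{l-1})$. Therefore
$$\xi=-\sqrt a\,\big(\mathcal Z^{K(\varepsilon\,\cdot)}[\xi]+\psi v\big),\qquad v=DV_{n-l}(\cdot,X_{l-1}),\tag{A.9}$$
where $\mathcal Z$ now refers to $\tilde B$ on $[0,1]$.

For any bounded deterministic $v$, the first equation in (A.9) is uniquely solvable by (A.1). Set $(\mathsf R_\varepsilon v)(y)=\mathbb E\xi_y$. This defines a bounded operator into $L^1[0,1]$. Splitting the integral defining $V_n$ gives
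$$V_n=s_n+\sum_{l=1}^{n-1}\mathsf T_lV_{n-l},\qquad\mathsf T_l=\mathsf K_lP^{l-1}\mathsf R_\varepsilon D,\qquad s_n=\sum_{l=0}^{n-1}c_lP^l\mathbf 1_{S_1},\tag{A.10}$$
where
$$(\mathsf K_lv)(y)=\int_0^1K\big(l\delta+\varepsilon(y'-y)\big)v(y')\,dy',\qquad c_l(y)=\int_{l\delta}^{(l+1)\delta-\varepsilon}K\big(u+\varepsilon(1-y)\big)du .$$
We view (A.10) in the Banach space of bounded Borel maps $[0,1]\to\mathbb C^S$ with the supremum norm. Note that $\|s_n\|\le m$ and $\|\mathsf K_l\|\le K_{l-1}$.

**(Short windows)** These formulas also define a recursion for $\varepsilon=0$. Fix $a$ and let $\varepsilon\downarrow0$. Applying (A.1) to the kernel $K(\varepsilon\,\cdot)-1$ shows that $\mathsf R_\varepsilon\to\mathsf R_0$ in operator norm. By the choice of $\delta$, each $\mathsf T_l$ and each $s_n$ then converges in norm, with bounds uniform in $l$ and $n$.

For $\varepsilon=0$ and $v\equiv1$, equation (A.9) shows that $Y_y=\mathbb E_y[I_l+\int_y^1\xi_{y'}dy']$ satisfies $dY=Z\,(d\tilde B+\sqrt a\,dy)$ for a square-integrable $Z$. Since $I_l=\mathbf 1\{\tilde B_1<-\sqrt a/2\}$, Girsanov's theorem gives $Y_0=1-q$. Hence $\int_0^1\mathsf R_01\,dy=1-2q$.

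Thus, for $\varepsilon=0$, each $\mathsf T_l$ takes values in the finite-dimensional space $\mathbb C^S$ of maps that are constant in $y$. On this space it equals $(1-2q)K_lP^{l-1}D$. Letting $a\to\infty$, so that $q\to0$, gives the *limit recursion*
$$V_n=\sum_{l=0}^{n-1}c_lP_0^l\mathbf 1_{S_1}+\sum_{l=1}^{n-1}K_lP_0^{l-1}(P_1-P_0)V_{n-l},\qquad c_l=\int_{l\delta}^{(l+1)\delta}K(u)\,du.\tag{A.11}$$

**(Choice of regimes)** Fix $N\ge1$ and $\sigma_*\in\{\pm1\}$. For $l\le N$, choose $e_l\in\{\pm1\}$ with $e_lF_l=|F_l|$. For $l>N$, put $e_l=-1$. Let $S=\{\pm1\}\times\{0,\dots,N\}$, $x_0=(1,0)$, $S_1=\{(\sigma_*,0)\}$ and
$$\Phi_0(\sigma,i)=\big(\sigma,(i+1)\wedge N\big),\qquad\Phi_1(\sigma,i)=(\sigma e_{i+1},0).$$
For $0<q<1$, the chain is irreducible because $e_{N+1}=-1$. It is aperiodic because $\Phi_0$ fixes $(\sigma,N)$.

Take generating functions in (A.11) and multiply on the left by $I-F(wP_0)$. Using (3.4) and $P_0\mathbf 1_{S_1}=0$, we get
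$$V_n=c_0\mathbf 1_{S_1}+\sum_{l=1}^{n-1}F_lP_0^{l-1}P_1V_{n-l}.$$
At the states $(\sigma,0)$, this reads
$$V_n(\sigma,0)=c_0\mathbf 1_{\sigma=\sigma_*}+\sum_{l=1}^{n-1}F_lV_{n-l}(\sigma e_l,0).$$
Adding and subtracting the equations for $\sigma=\pm1$ yields
$$\Psi(w):=\sum_{n\ge1}V_n(x_0)w^n=\frac{c_0w}{2(1-w)}\Big[\sum_{l\ge0}K_lw^l+\frac{\sigma_*}{1-\sum_le_lF_lw^l}\Big].\tag{A.12}$$

**(Optimality of the constants)** Let $K^\sharp_j\ge0$ be the Taylor coefficients of $1/(1-\sum_l|F_l|w^l)$. Fix $n$ and $N\ge n$. Let $L\to\infty$, then $\varepsilon\downarrow0$, then $a\to\infty$. By (A.8) and (A.12),
$$\frac{G_0^{n\delta}}{L^2}\longrightarrow\frac{c_0}2\sum_{j<n}\big(K_j+\sigma_*K_j^\sharp\big).$$
Now let $n\to\infty$ and then $\delta\downarrow0$. We have $c_0/\delta\to1$ and $c_0\sum_jK_j\to m$. For every $\lambda>0$, Lemma 3.5 gives
$$\liminf_{\delta\downarrow0}c_0\sum_jK^\sharp_j\ge\liminf_{\delta\downarrow0}\frac{c_0}{\big(1-\sum_l|F_l|e^{-\lambda l\delta}\big)^+}\ge\frac{\hat K(\lambda)}{(1-2\iota(\lambda))^+},$$
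with $1/0=\infty$. The last expression tends to $m/(1-2\iota)^+$ as $\lambda\downarrow0$. For $\iota<1/2$, the numbers $\frac12\big(1\pm\frac1{1-2\iota}\big)$ are the two bounds in (3.5). The choices $\sigma_*=\pm1$ therefore prove Theorem 3.7.

**(Exponential growth of the gain)** Let $0<\lambda<\lambda_1<\lambda^*$. By Lemma 3.5, we can choose $\delta$, and then $N$, so that $\sum_le_lF_le^{-\lambda_1l\delta}>1$. By (A.12), $\Psi$ has a pole in $(0,e^{-\lambda_1\delta})$. We show that a pole persists for finite $a$ and positive $\varepsilon$.

Write $\mathsf T_{a,\varepsilon}(w)=\sum_l\mathsf T_lw^l$. Let $\Psi_{a,\varepsilon}(w)$ be the value at $(1,x_0)$ of
$$\big(I-\mathsf T_{a,\varepsilon}(w)\big)^{-1}\sum_ns_nw^n .$$
Near zero, $\Psi_{a,\varepsilon}$ is the generating function of $V_n(1,x_0)$.

For the limit recursion, $\det(I-\mathsf T(w))$ is analytic in the unit disc and equals one at zero. Choose $r\in(e^{-\lambda_1\delta},e^{-\lambda\delta})$ such that it has no zero on $|w|=r$. Then $\Psi_{a,0}\to\Psi$ uniformly on this circle as $a\to\infty$.

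For an operator $Q$ with range in $\mathbb C^S$,
$$(I-Q)^{-1}=I+(I-Q|_{\mathbb C^S})^{-1}Q\tag{A.13}$$
whenever the matrix inverse exists. Hence, for fixed large $a$, the operator $I-\mathsf T_{a,0}(w)$ is invertible on the whole Banach space when $|w|=r$. As $\varepsilon\downarrow0$, the difference $E=\mathsf T_{a,\varepsilon}-\mathsf T_{a,0}$ tends to zero locally uniformly in the unit disc. So $\Psi_{a,\varepsilon}\to\Psi_{a,0}$ uniformly on the circle. Moreover,
$$I-\mathsf T_{a,\varepsilon}=\big(I-\mathsf T_{a,0}(I-E)^{-1}\big)(I-E).$$
By (A.13) and Cramer's rule, $\Psi_{a,\varepsilon}$ is meromorphic on a neighborhood of $|w|\le r$ for small $\varepsilon$.

Since $\Psi$ has a pole inside the circle, $\oint_{|w|=r}w^j\Psi(w)\,dw\ne0$ for some $j\ge0$. The same holds for $\Psi_{a,\varepsilon}$ if $a$ is large and then $\varepsilon$ is small. Fix such $a,\varepsilon$ and any admissible $L$. Then $\Psi_{a,\varepsilon}$ has a pole in $|w|<r$, and therefore
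$$\limsup_{n\to\infty}e^{-\lambda n\delta}|V_n(1,x_0)|=\infty.\tag{A.14}$$

Replacing $S_1$ by its complement replaces $\tilde g$ by $\mathbf 1_{\mathsf W^c}-\tilde g$. This changes the sign of $V_n$ up to a term bounded by $m$. By (A.8), one of the two markets has $\liminf_Te^{-\lambda T}G^T_0=-\infty$.

**(Exponential growth of the policy)** In this market, put $\mu_k=\mathsf R_\varepsilon DV_k$. By (A.10),
$$\|V_n\|\le m+\sum_{l=1}^{n-1}K_{l-1}\max_x\|\mu_{n-l}(\cdot,x)\|_{L^1}.$$
In view of (A.14), some regime $x$ satisfies $\limsup_ke^{-\lambda k\delta}\|\mu_k(\cdot,x)\|_{L^1}=\infty$. Choose $l$ with $\mathbb P(X_{l-1}=x)>0$. For $T=(l+k)\delta$,
$$\mathbb E\int_{l\delta-\varepsilon}^{l\delta}|\tilde g_t|\,dt\ge\mathbb P(X_{l-1}=x)\,\|\mu_k(\cdot,x)\|_{L^1}.$$
Together with (A.7) and $|g^T|\le L|\pi^T|$, this proves the assertion about $\pi^T$ with $t_0=l\delta$.

**(Upper bound on the rate)** Let $\lambda>\lambda^*$. The function $K_\lambda(t)=e^{-\lambda t}K(t)$ is the survival function of a law with mean $\hat K(\lambda)$. Laplace transforms show that its renewal measure is
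$$U_\lambda(dt)=e^{-\lambda t}U(dt)+\lambda\Big(1+\int_{(0,t]}e^{-\lambda r}U(dr)\Big)dt .$$
Thus $\int\varphi'\,dU_\lambda=\int(e^{-\lambda t}\varphi)'\,dU$, and the renewal index of this law is $\iota(\lambda)\le1/2$.

In any market with $|\theta|\le L$, the process $g^T$ solves (3.3) with $|b|\le L$ and $0\le f\le L^2$. Then $e^{\lambda t}g^T_t$ solves (3.3) with kernel $K_\lambda$ and source $e^{\lambda t}f_t$. Its image under $\mathcal G^{K_\lambda}$ equals $G_0^T$ at time zero. Lemma 3.2(3), applied to $K_\lambda$, gives $|G_0^T|\le c\,e^{\lambda T}$ with $c$ independent of $T$. ∎
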